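# Contrastive Learning Keeps the Latents Linearly Decodable at Every Width Only for Exponents Between Two and Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning with an $L^\alpha$ distance recovers the latent factors of the data when its loss is minimized exactly, and the guarantee is strongest for $\alpha\ne2$. Practical encoders, however, are wider than the latent space and only nearly optimal. We determine how much linear identifiability such encoders retain when the model is correctly specified and their outputs are bounded. For $\alpha<2$ and $\alpha>4$ they may retain none: smooth encoders approach the optimal loss while every output is uncorrelated with every factor. For $\alpha=2$ they retain all of it. For $2<\alpha\le4$ a proper fraction is guaranteed. On a cube of any dimension, the worst-case $R^2$ score is $0.8316\ldots$ for $\alpha=3$ and exactly $18/25$ for $\alpha=4$. We also find how accurately the loss must be minimized, as a function of the width, to restore identifiability.

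## 1 Introduction

Zimmermann et al. (2021) explain the success of contrastive learning by showing that it inverts the process that generated the data. In their theory for convex bodies, positive pairs follow a generalized normal distribution with exponent $\alpha$, and the loss uses the same exponent. Every minimizer is then an affine function of the latents. For $\alpha\neq2$ it also separates the individual factors. This suggests that a non-Euclidean loss, such as the Laplace loss $\alpha=1$, constrains a representation more tightly than the Euclidean one.

These results concern exact minimizers with one output per factor. We ask: **for which exponents does a nearly optimal loss certify that a linear probe can read out the latents, however wide the encoder is?**

The difficulty is that the loss determines dissimilarities only up to an additive constant. An exact minimizer cannot exploit this freedom, but a wide, nearly optimal encoder can. It can give its units a noise-like component, which adds almost the same amount to almost every dissimilarity, and store the latents in the distribution of that noise. How much can be stored this way depends on $\alpha$.

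Our contributions are:

- We prove that a positive $R^2$ is guaranteed at all widths exactly when $2\le\alpha\le4$, and that full recovery is guaranteed only for $\alpha=2$.
- On cubes we determine the guaranteed $R^2$ for every exponent, in closed form for $\alpha=3$ and $\alpha=4$.
- We show that at width $D$ the critical excess loss has order $1/D$ for $1<\alpha\le4$, $\alpha\ne2$. For the Laplace loss on a box it has order $1/(D\log D)$.
- We show that under model mismatch, an encoder with $R^2=0$ can have a lower loss than every affine inverse of the generator.

## 2 Related Work

**Identifiability of contrastive learning.** Zimmermann et al. (2021) build on the analysis of InfoNCE by Wang & Isola (2020). Matthes et al. (2023) extend their results to other losses, marginals and separable distances, and Rusak et al. (2024) to anisotropic conditionals. These theorems describe exact minimizers. Our Lemma 1 is a quantitative form of the Bayes-optimality argument used in this literature.

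**Approximate minimizers.** Lyu & Fu (2022) study finite-sample identifiability, and Nelson et al. (2026) study identifiability up to a small distortion. HaoChen et al. (2021) and Lin & Mei (2025) derive downstream guarantees from a small excess loss. Our case $\alpha=2$ is an elementary statement of that kind.

The closest negative result is by Nielsen et al. (2025). They show that softmax models with inner-product scores can be close in KL divergence and still have dissimilar representations. Their construction lets the logits diverge. Here the logits stay bounded and converge in mean square, up to a constant. The failure comes from the geometry of $L^\alpha$, and we determine its exact extent.

**Equilateral sets.** The additive constant connects our question to Kusner's problem on equidistant points in $\ell_\alpha^D$. Ge, Xu & Zhou (2026) prove that there are at most $D+1$ such points for $2\le\alpha\le4$. This fails for $1<\alpha<2$ (Swanepoel, 2004) and for $\alpha>4$ (Chalmers, 2026; Xiong, 2026).

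We use the same classical sign property of $|s-t|^\alpha$ as Ge et al. Our Lemma 5 is a mean-square analogue of their rank bounds and those of Alon & Pudlák (2003). Those works do not consider linear recovery of a signal.

## 3 Theory

Let $\mathcal Z\subset\mathbb R^N$ be a convex body and let $1\le\alpha<\infty$. Observations are $g(z)$ for an injective generator $g$. As in Zimmermann et al. (2021), the marginal of $z$ is uniform and positives are drawn from

$$p(\tilde z\mid z)\propto e^{-d(z,\tilde z)},\qquad d(z,z')=\|z-z'\|_\alpha^\alpha .$$

An encoder $f$ enters only through the measurable map $h=f\circ g:\mathcal Z\to\mathbb R^D$. We also call $h$ an encoder, and $D$ its *width*. With $\delta_h(z,z')=\|h(z)-h(z')\|_\alpha^\alpha$, the loss is

$$\mathcal L(h)=\mathbb E\left[-\log\frac{e^{-\delta_h(z,z^{(0)})}}{\sum_{j=0}^Me^{-\delta_h(z,z^{(j)})}}\right].$$

Here $z^{(0)}$ is the positive, and the other $z^{(j)}$ are independent samples from the marginal. We fix any $M\ge1$, or $M=\infty$, meaning the limit of $\mathcal L-\log M$. Other concentrations and temperatures are covered by rescaling $\mathcal Z$ and $h$.

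The *excess loss* $\varepsilon(h)$ is $\mathcal L(h)$ minus the value obtained with $d$ in place of $\delta_h$. The score $R^2(h)$ is the coefficient of determination of the best affine prediction of $z_i$ from $h(z)$, averaged over $i$.

**Definition 1.** A sequence of encoders $h_n$ of arbitrary widths $D_n$ is *minimizing* if $\varepsilon(h_n)\to0$ and $\sup_{n,z}\|h_n(z)\|_\alpha<\infty$. The *guaranteed score* is

$$\rho(\alpha)=\inf_{(h_n)\text{ minimizing}}\ \liminf_{n\to\infty}R^2(h_n).$$

The argument has three steps. We first reduce the loss to a least-squares problem for dissimilarities. We then determine which dissimilarities can be produced by units that are invisible to a linear probe. Finally, we bound the width this requires. All proofs are in Appendix A.

### 3.1 The loss fits dissimilarities up to a constant

Throughout, $z,z',z''$ are independent samples from the marginal.

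**Lemma 1.** *If $\sup_z\|h(z)\|_\alpha\le\Lambda$, then*

$$K^{-1}\operatorname{Var}(\delta_h-d)\le\varepsilon(h)\le K\operatorname{Var}(\delta_h-d).$$

*The variance is over $(z,z')$. The constant $K$ depends on $\Lambda$, $M$ and the generative process, but not on the width.*

### 3.2 Linear identifiability survives only between two and four

**Theorem 1.** *For every convex body:*

1. *If $\alpha<2$ or $\alpha>4$, then $\rho(\alpha)=0$. More precisely, there are uniformly bounded polynomial encoders of every width $D\ge3$ with $R^2=0$ and $\varepsilon=O(1/D)$.*
2. *$\rho(2)=1$.*
3. *If $2<\alpha\le4$, then $0<\rho(\alpha)<1$.*

On a cube, the intermediate values depend on neither the dimension, the concentration of the positives, nor the number of negatives.

**Theorem 2.** *Let $\mathcal Z$ be an axis-parallel cube and $2<\alpha\le4$. Then $\rho(\alpha)=1-\kappa(\alpha)$, where*

$$\kappa(\alpha)=\sup\Big\{3\,\big(\mathbb E\,x\varphi(x)\big)^2:\ \mathbb E\varphi=0,\ \mathbb E\varphi^2=1,\ \mathbb E\,\varphi(x)\varphi(x')|x-x'|^\alpha\ge0\Big\}$$

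*and $x,x'$ are independent and uniform on $[-1,1]$. In particular,*

$$\rho(3)=1-\frac{3}{\lambda^3(\lambda-\coth\lambda)}=0.8316\ldots,\qquad\rho(4)=\frac{18}{25},$$

*where $\lambda=2.3650\ldots$ is the least positive root of $\tan\lambda+\tanh\lambda=0$.*

The experiments of Zimmermann et al. use the exponents $1$, $2$ and $3$. On a cube, their guaranteed scores are thus $0\%$, $100\%$ and about $83\%$.

### 3.3 The required accuracy is set by the width

**Theorem 3.** *Let $\alpha\ne2$.*

1. *Suppose $\alpha\in(1,4]$, or $\alpha\in[4j+2,4j+4]$ for an integer $j\ge1$. Every minimizing sequence with $D_n\varepsilon(h_n)\to0$ has $R^2(h_n)\to1$.*
2. *Suppose $\alpha>1$, or $\alpha=1$ and $\mathcal Z$ is an axis-parallel box. Every minimizing sequence with $D_n\log(2D_n)\,\varepsilon(h_n)\to0$ has $R^2(h_n)\to1$.*
3. *There is a minimizing sequence with $D_n=n$, $\varepsilon(h_n)=O(1/n)$ and $\limsup R^2(h_n)<1$. For $\alpha=1$ there is one with $\varepsilon(h_n)=O(1/(n\log n))$ and $R^2(h_n)=0$.*

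Part 1 is therefore sharp, and so is part 2 at $\alpha=1$. For $\alpha\in(4,6)\cup(8,10)\cup\cdots$, a logarithmic gap remains.

## 4 Examples

### 4.1 A Laplace encoder that no linear probe can read

Take $\mathcal Z=[0,1]$, $\alpha=1$ and thresholds $t_k=k/n$ for $k=1,\dots,n$. Give each threshold the two units

$$\sigma_k\mathbf 1[z>t_k]/n,\qquad\sigma_k\mathbf 1[z\le t_k]/n,$$

where the $\sigma_k$ are fair signs drawn afresh for each input.

A threshold contributes $2/n$ to the dissimilarity if it separates $z$ from $z'$, and $1/n$ on average otherwise. The total is $1+|z-z'|$ with mean-square error $O(1/n)$. Yet every unit has conditional mean zero. Appendix A.2 replaces such random choices by smooth, rapidly oscillating functions of the input.

### 4.2 Violated assumptions

Under mismatch, affine encoders lose their optimality, while encoders of the above kind can still approach the Bayes loss.

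**Theorem 4.** *Let the marginal have a continuous positive density $p$ on $\mathcal Z$, and let $p(\tilde z\mid z)\propto\exp(-\|z-\tilde z\|_\beta^\beta)$ with $\beta\ge1$. Assume either $\alpha<2$ and $\beta\le2$, or $\alpha>4$. Suppose that $\beta\ne\alpha$ or that $p$ is not constant.*

*Then there is $\gamma>0$ such that, at every sufficiently large width, some polynomial encoder $h$ with $R^2(h)=0$ satisfies $\mathcal L(h)\le\mathcal L(a)-\gamma$ for all affine encoders $a$ of all widths.*

## 5 Conclusion

The exponents with the strongest guarantees for exact minimizers have weaker guarantees than the Euclidean one for wide, nearly optimal encoders. A low loss certifies full linear recovery at $\alpha=2$, partial recovery for $2<\alpha\le4$, and none elsewhere.

These are worst-case statements about the objective. We ran no experiments and do not claim that gradient descent finds the encoders constructed here. Their oscillation is necessary: in the setting of Theorem 3(2), a uniform Lipschitz bound also restores $R^2\to1$ (Lemmas 4 and 5). For a non-Euclidean loss, a guarantee of full recovery at every width must therefore use some property of the architecture or the optimizer.

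## A Appendix

For functions on $\mathcal Z$, inner products and unlabelled norms are those of $L^2$ of the marginal. We identify a symmetric kernel $S$ with its integral operator and write

$$S[\varphi]=\mathbb E\,\varphi(z)\varphi(z')S(z,z'),\qquad\|S\|^2=\mathbb E\,S(z,z')^2.$$

Thus $\|S\|$ is the Hilbert–Schmidt norm. If $S$ is a finite signed sum of Gram kernels of bounded Hilbert-valued maps, it is trace class and $\operatorname{tr}S=\mathbb E\,S(z,z)$.

Let $\ell_i$ be the standardized coordinate $z_i$, and let $P_h$ project onto $\operatorname{span}\{1,h_1,\dots,h_D\}$. Then $R^2(h)=N^{-1}\sum_i\|P_h\ell_i\|^2$. Put $J(s)=|s|^{\alpha-1}\operatorname{sgn}s$. Implied constants never depend on the width.

### A.1 Preliminaries

**Proof of Lemma 1.** We use only that $p(\tilde z\mid z)\propto p(\tilde z)e^{-d(z,\tilde z)}$ for a bounded symmetric $d$. Put $\Delta=\delta_h-d$.

Shuffle the $M+1$ candidates. The posterior probability that candidate $j$ is the positive is $\pi_j\propto e^{-d(z,z^{(j)})}$. Let $\pi^t_j\propto\pi_je^{-t\Delta(z,z^{(j)})}$. The encoder predicts $\pi^1$, so Taylor's formula gives

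$$\varepsilon(h)=\mathbb E\,\mathrm{KL}(\pi\|\pi^1)=\mathbb E\int_0^1(1-t)\operatorname{Var}_{\pi^t}(\Delta)\,dt.\tag{1}$$

The weights $\pi^t_j$ are bounded above and below by positive constants. So is the density of the anchor and the shuffled candidates relative to the product of marginals. Hence $\varepsilon(h)$ is comparable to $\mathbb E(\Delta(z,z')-\Delta(z,z''))^2$. For $M=\infty$ the same argument applies with $\pi=p(\cdot\mid z)$.

Write $\Delta=C+u(z)+u(z')+r(z,z')$, where $u$ has mean zero and $r$ has mean zero in each variable. The last expectation equals $2\|u\|^2+2\|r\|^2$, while $\operatorname{Var}\Delta=2\|u\|^2+\|r\|^2$. ∎

For compactly supported signed measures on $\mathbb R$, define $B(\mu,\nu)=\iint|s-t|^\alpha\,d\mu(s)\,d\nu(t)$. Let $\mathcal M_r$ consist of the measures whose moments of orders $0,\dots,r$ vanish. Let $m$ be the integer with $2m<\alpha\le2m+2$.

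**Lemma 2 (classical).** *There is a continuous map $\Phi$ from $\mathbb R$ to a real Hilbert space $\mathcal H$ with $\Phi(0)=0$ and $\langle\Phi(cs),\Phi(ct)\rangle=c^\alpha\langle\Phi(s),\Phi(t)\rangle$ for $c>0$, such that*

$$B(\nu,\nu)=(-1)^{m+1}\Big\|\int\Phi\,d\nu\Big\|^2\qquad\text{for }\nu\in\mathcal M_m.$$

*In particular, $B(\nu,\nu)\ge0$ on $\mathcal M_1$ when $2\le\alpha\le4$.*

*Proof.* If $\alpha=2m+2$, expand $(s-t)^\alpha$ and take $\Phi(s)=\binom{2m+2}{m+1}^{1/2}s^{m+1}$. Otherwise there is $c_\alpha>0$ with

$$|x|^\alpha=(-1)^{m+1}c_\alpha\int_0^\infty\Big(\cos\omega x-\sum_{r\le m}\frac{(-1)^r(\omega x)^{2r}}{(2r)!}\Big)\frac{d\omega}{\omega^{1+\alpha}};\tag{2}$$

see Ge et al. (2026, Eq. (3)). Set $x=s-t$ and integrate against $\nu\otimes\nu$, which annihilates the polynomial terms. We may therefore take

$$\Phi(s)=\sqrt{c_\alpha}\Big(e^{i\omega s}-\sum_{r\le m}\frac{(i\omega s)^r}{r!}\Big)\in L^2\big((0,\infty),\omega^{-1-\alpha}d\omega\big),$$

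with the real part of the inner product. Dominated convergence gives continuity, and a substitution gives homogeneity. ∎

### A.2 Constructing encoders

A *stochastic encoder* outputs one of finitely many vectors $y_b(z)$ with probabilities $\pi_b(z)$, where $y_b$ and $\pi_b$ are continuous. Its choices for different inputs are independent. Below, $W$ is a finite-dimensional space of mean-zero polynomials, and the marginal may have any continuous positive density.

**Lemma 3.** *Let $Y$ be a stochastic encoder with $\|Y\|_\alpha\le\Lambda$ and $\mathbb E(\delta_Y-d-C)^2<\epsilon$ for some constant $C$. Suppose $\mathbb E[Y_k\mid z]\perp W$ for all $k$. Then there is a polynomial encoder $h$ of the same width with $\|h\|_\alpha\le\Lambda+1$, $\operatorname{Var}(\delta_h-d)<\epsilon$ and all $h_k\perp W$.*

*Proof.* Divide $[0,1)$ into consecutive intervals of lengths $\pi_b(z)$. Output $y_b(z)$ when the fractional part of $jz_1$ lies in interval $b$.

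As $j\to\infty$, equidistribution shows that the indicator of choice $b$ converges weak-* in $L^\infty$ to $\pi_b$. Products of indicators in $z$ and $z'$ converge likewise. Hence the mean-square error tends to that of $Y$, and the projection of each unit onto $W$ tends to zero.

Fix a large $j$. Mollify the encoder, which does not increase its bound, and approximate the result uniformly by polynomials. Finally, subtract from each unit its projection onto $W$. This correction is uniformly as small as we wish, because $W$ is finite-dimensional and the width is fixed. ∎

Call $d$ a *mixture* if

$$d(z,z')=\mathbb E_\theta\big[s_\theta\,\xi_\theta(z)\xi_\theta(z')\big]+u(z)+u(z'),\tag{3}$$

where $s_\theta\in\{\pm1\}$, the functions $\xi_\theta$ are continuous and uniformly bounded, and $u$ is continuous.

The kernel $\|z-z'\|_\beta^\beta$ is a mixture with $u=0$ for every $\beta\ge1$. Indeed, the periodic extension of $|x|^\beta$ from a large symmetric interval is Lipschitz, so its cosine series converges absolutely.

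For $\beta\le2$ it is also a mixture with $s_\theta\equiv-1$. For $\beta=2$, expand the square. For $\beta<2$, use (2) and the identity

$$1-\cos\omega(s-t)=a(s)+a(t)-a(s)a(t)-\sin\omega s\,\sin\omega t,\qquad a(s)=1-\cos\omega s.$$

After division by $\min(1,\omega)$ these features are uniformly bounded, and $\min(1,\omega^2)\,\omega^{-1-\beta}d\omega$ is a finite measure.

**Proposition 1.** *Let $d$ be a mixture, and assume one of the following:*

- *(a) $\alpha<2$ and $s_\theta\equiv-1$;*
- *(b) $\alpha>4$;*
- *(c) $2<\alpha\le4$, and $\xi_\theta\perp W$ whenever $s_\theta=-1$.*

*Then there are uniformly bounded polynomial encoders of every width $D\ge3$, with all units orthogonal to $W$ and $\operatorname{Var}(\delta_h-d)=O(1/D)$.*

*Proof.* Consider three signed measures on $\{0,1,2,3\}$:

| Weights | Lies in | $B(\mu,\mu)$ |
|---|---|---|
| $(1,-1,0,0)$ | $\mathcal M_0$ | $-2$ |
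| $(1,-2,1,0)$ | $\mathcal M_1$ | $2(2^\alpha-4)$ |
| $(1,-3,3,-1)$ | $\mathcal M_1$ | $2(6\cdot2^\alpha-3^\alpha-15)$ |

The last value is negative for $\alpha>4$, since $(3/2)^\alpha+15\cdot2^{-\alpha}$ is strictly convex and equals $6$ at $\alpha=2$ and $\alpha=4$.

Let $\mu_-$ be the second, third or first measure in cases (a), (b) and (c), respectively. For $\alpha>2$, let $\mu_+$ be the second. Normalize them so that $B(\mu_\pm,\mu_\pm)=\pm1$.

Let $\nu$ be uniform on $\{0,1,2,3\}$. Choose $\eta>0$ so that all $\nu\pm\eta\xi_\theta(z)\mu_{s_\theta}$ are probability measures. Put $n=\lfloor D/3\rfloor$. By independent sampling, as for random features (Rahimi & Recht, 2007), there are $\theta_1,\dots,\theta_n$ whose empirical mean approximates the expectation in (3) with squared error $O(1/n)$.

For each $k$, create two units with laws $\nu\pm\eta\xi_{\theta_k}(z)\mu_{s_{\theta_k}}$. Draw all $2n$ units independently and scale them by $(2\eta^2n)^{-1/\alpha}$. The terms linear in $\xi_{\theta_k}$ cancel within each pair. Given $z,z'$, the contribution of these units to $\delta_Y$ therefore has mean

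$$\eta^{-2}B(\nu,\nu)+\frac1n\sum_ks_{\theta_k}\xi_{\theta_k}(z)\xi_{\theta_k}(z')$$

and variance $O(1/n)$.

Add a constant to $u$ so that $u\ge0$. Among $n$ further units, choose one uniformly and give it the value $\pm u(z)^{1/\alpha}$ with a fair sign. Set all other units to zero. This block contributes $u(z)+u(z')$, except for a bounded error with probability $1/n$.

The outputs are uniformly bounded, and $\mathbb E(\delta_Y-d-C)^2=O(1/n)$ for a constant $C$. In cases (a) and (b) all conditional means are constant. In case (c), each nonconstant one is a constant plus a multiple of some $\xi_\theta\perp W$. Lemma 3 applies. ∎

**Corollary 1.** *Let $2<\alpha\le4$ and $d=\|z-z'\|_\alpha^\alpha$. If $d[w]>0$ for all nonzero $w\in W$, the conclusion of Proposition 1 holds.*

*Proof.* Take a basis $w_j$ of $W$ that is orthonormal for the form $d$. Put $v_j(z)=\mathbb E_{z'}d(z,z')w_j(z')$ and $d'=d-\sum_jv_j\otimes v_j$. Then $d'$ is a mixture with $u=0$, and it annihilates $W$.

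Projecting all features of $d'$ onto $W^\perp$ therefore leaves $d'$ unchanged. The features remain continuous and uniformly bounded. Adding back the positive terms $v_j\otimes v_j$ gives case (c). ∎

### A.3 Proofs for Sec. 3.2

Let $2\le\alpha\le4$, let $h$ be bounded, and suppose $P_h\varphi=0$. The image of the signed measure $\varphi(z)p(z)\,dz$ under each $h_k$ lies in $\mathcal M_1$. Lemma 2 gives $\delta_h[\varphi]\ge0$. Since $\varphi$ has mean zero, Cauchy–Schwarz yields

$$d[\varphi]\ge-\|\varphi\|^2\sqrt{\operatorname{Var}(\delta_h-d)}.\tag{4}$$

**Proof of Theorem 1.** For part 1, apply Proposition 1 with $W=\operatorname{span}\{\ell_i\}$, and then Lemma 1.

For part 2, put $\varphi=\ell_i-P_h\ell_i$. Then

$$d[\varphi]=-2\sum_j\langle\varphi,z_j\rangle^2\le-2\operatorname{Var}(z_i)\|\varphi\|^4.$$

Together with (4), this gives $1-R^2(h)=O(\sqrt{\varepsilon(h)})$.

For part 3, we first find a centered linear function $\ell$ with $d[\ell]<0$. Write $\iota_s$ for the unit mass at $s$, and put $\nu_s=\iota_s-\iota_0-(s/\eta)(\iota_\eta-\iota_0)\in\mathcal M_1$. As $\eta\downarrow0$, $B(\nu_s,\nu_t)$ converges to

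$$\Gamma(s,t)=|s-t|^\alpha-|s|^\alpha-|t|^\alpha+\alpha sJ(t)+\alpha tJ(s).$$

Thus $\Gamma$ is positive semidefinite, and $\Gamma(s,s)=(2\alpha-2)|s|^\alpha$.

Move the centroid of $\mathcal Z$ to the origin, and let $\psi_1,\dots,\psi_N$ be an orthonormal basis of the linear functions. Bounding the contribution of $\sum_i\Gamma(z_i,z_i')$ by its trace gives

$$\sum_jd[\psi_j]\le(2\alpha-2)\,\mathbb E\|z\|_\alpha^\alpha-2\alpha\sum_i\mathbb E\,z_iJ(z_i)=-2\,\mathbb E\|z\|_\alpha^\alpha<0.$$

So $\ell$ exists. If $\rho(\alpha)=0$, a diagonal choice gives bounded encoders with $\operatorname{Var}(\delta_h-d)\to0$ and $R^2(h)\to0$. Then $\ell-P_h\ell\to\ell$, and (4) gives $d[\ell]\ge0$, a contradiction.

To show $\rho(\alpha)<1$, put weights $(1,-2,1)$ on three equally spaced collinear interior points. The form $d$ is positive on this measure. Mollifying, approximating and perturbing gives a mean-zero polynomial $w$ with $\|w\|=1$, $d[w]>0$ and $\langle w,\ell_1\rangle\ne0$. Corollary 1 with $W=\mathbb Rw$ gives encoders with $\varepsilon=O(1/D)$ and $R^2\le1-\langle w,\ell_1\rangle^2/N$. ∎

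**Proof of Theorem 2.** Rescale the cube to $[-1,1]^N$, which multiplies the form $d$ by a positive constant. Write $b[\varphi]=\mathbb E\,\varphi(x)\varphi(x')|x-x'|^\alpha$ and $\ell(x)=\sqrt3\,x$.

*Upper bound.* The supremum $\kappa$ is approached by polynomials with $b[\varphi]>0$. To see this, add a small multiple of a mean-zero $w$ with $b[w]>0$, with its sign chosen to make the cross term nonnegative. Then approximate and normalize.

For such a $\varphi$, independence of the coordinates shows that the functions $\varphi(z_i)$ are orthogonal for the form $d$, and that $d$ is positive on each. Corollary 1, applied to their span, gives $\rho\le1-\langle\varphi,\ell\rangle^2$.

*Lower bound.* Suppose that $\|\ell_i-P_{h_n}\ell_i\|^2\to c>0$ along a subsequence of a minimizing sequence. Normalize these residuals and take a weak limit $\varphi$. It has mean zero, $\|\varphi\|\le1$ and $\langle\varphi,\ell_i\rangle^2=c$. Since $d$ is a compact operator, (4) gives $d[\varphi]\ge0$.

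Put $\varphi_j=\mathbb E[\varphi\mid z_j]$. Then

$$\sum_j\|\varphi_j\|^2\le1,\qquad\sum_jb[\varphi_j]\ge0,\qquad\sum_j\langle\varphi_j,\ell\rangle^2\ge c.$$

By Brickman (1961), the image of the unit sphere of a real inner-product space of finite dimension at least three under a pair of quadratic forms is convex. Apply this to $b$ and $\langle\cdot,\ell\rangle^2$ on a space of mean-zero functions containing all $\varphi_j$, with weights proportional to $\|\varphi_j\|^2$. We obtain a unit vector $\psi$ with $b[\psi]\ge0$ and $\langle\psi,\ell\rangle^2\ge c$. Hence $c\le\kappa$.

*The case $\alpha=4$.* Let $a_1,a_2,a_3$ be the coefficients of $\varphi$ on the orthonormal Legendre polynomials of degrees $1,2,3$. Then

$$b[\varphi]=6\langle\varphi,x^2\rangle^2-8\langle\varphi,x\rangle\langle\varphi,x^3\rangle=\frac8{15}\Big(a_2^2-3a_1^2-\frac{6a_1a_3}{\sqrt{21}}\Big).$$

If this is nonnegative, then

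$$1\ge a_1^2+a_2^2+a_3^2\ge\frac{25}7a_1^2+\Big(a_3+\frac{3a_1}{\sqrt{21}}\Big)^2.$$

Equality holds at $(a_1,a_2,a_3)=(\sqrt7,\sqrt{15},-\sqrt3)/5$. Thus $\kappa(4)=7/25$.

*The case $\alpha=3$.* Up to scaling, a mean-zero $\varphi$ with $\langle\varphi,\ell\rangle\ne0$ equals $U''$, where $U(\pm1)=\pm1$ and $U'(\pm1)=0$. Integration by parts over $[-1,1]$ gives

$$\frac{\langle\varphi,\ell\rangle^2}{\|\varphi\|^2}=\frac6{\int U''^2},\qquad4b[\varphi]=-6\iint|x-y|\,U'(x)U'(y)=12\Big(\int U^2-2\Big).$$

We must therefore minimize $\int U''^2$ subject to $\int U^2\ge2$.

Put $Q(U)=\int U''^2-\lambda^4\int U^2$. The classical lowest eigenvalue of the clamped beam on $[-1,1]$ is $\lambda^4$. That is, $Q(V)\ge0$ whenever $V=V'=0$ at $\pm1$, with equality for the nonnegative function

$$\chi(x)=\cosh\lambda\cos\lambda x-\cos\lambda\cosh\lambda x.$$

The function $U_0(x)=\int_0^x\chi\big/\int_0^1\chi$ satisfies our boundary conditions, $U_0''''=\lambda^4U_0$ and $|U_0|\le1$. Integrating by parts,

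$$Q(U)=Q(U_0)+Q(U-U_0)\ge Q(U_0)=-2U_0'''(1)=-2\lambda^3\coth\lambda.$$

Hence $\int U''^2\ge2\lambda^3(\lambda-\coth\lambda)$. Equality holds for $U=U_0+t\chi$ with $t$ chosen so that $\int U^2=2$, which is possible since $\int U_0^2\le2$. ∎

### A.4 Proofs for Sec. 3.3

To prove $R^2\to1$, it suffices to show that every subsequence has a further subsequence with this limit. We therefore pass to subsequences freely. Let $\Lambda$ bound the outputs.

**Lemma 4.** *Let $h_n$ be uniformly bounded, with $\delta_{h_n}\to d$ in probability. If $\alpha>1$, or if $\alpha=1$ and $\mathcal Z$ is an axis-parallel box, then $R^2(h_n)\to1$.*

*For $\alpha>1$, along a subsequence there are affine maps $a_n$ with linear parts $A_n$ such that $\mathbb E\|h_n-a_n\|_\alpha^\alpha\to0$. For each $i$, the vectors $w_n=J(A_ne_i)$, with $J$ applied coordinatewise, have bounded dual norm and satisfy $\operatorname{Var}(w_n\cdot h_n-z_i)\to0$.*

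*Proof.* We may assume almost everywhere convergence. Let $\mathcal Z_0$ be the full-measure set of $z$ for which convergence holds for almost every $z'$. Given $z,z'\in\mathcal Z_0$, we can choose $z''$ arbitrarily close to $z'$ such that convergence holds for $(z,z'')$ and $(z',z'')$. The triangle inequality then gives

$$\|h_n(z)-h_n(z')\|_\alpha\to\|z-z'\|_\alpha\qquad\text{for all }z,z'\in\mathcal Z_0.$$

Let $\alpha>1$. The spaces $\ell_\alpha^{D_n}$ share a modulus of uniform convexity (Clarkson, 1936), so their ultraproduct along any free ultrafilter is strictly convex. The sequence $(h_n)$ defines an isometry from $\mathcal Z_0$ into it, which extends to $\mathcal Z$. An isometry from a convex set into a strictly convex space preserves convex combinations, so it is affine.

Let $a_n$ interpolate $h_n$ at $N+1$ fixed affinely independent points of $\mathcal Z_0$. Since the ultrafilter was arbitrary, $\|h_n(z)-a_n(z)\|_\alpha\to0$ boundedly on $\mathcal Z_0$, and $\|A_nx\|_\alpha\to\|x\|_\alpha$ for all $x$.

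The dual norm of $w_n$ tends to one. Every limit of the functionals $x\mapsto w_n\cdot A_nx$ has dual norm at most one and $i$-th coefficient one. As the dual exponent is finite, this limit is $x_i$. The claims for $\alpha>1$ follow.

Let $\alpha=1$. For $x,y\in\mathcal Z_0$, put $w_n=\operatorname{sgn}(h_n(y)-h_n(x))$. For $z\in\mathcal Z_0$,

$$\|y-x\|_1-\|y-z\|_1-o(1)\le w_n\cdot(h_n(z)-h_n(x))\le\|z-x\|_1+o(1).$$

As $x,y$ approach opposite corners, both bounds approach the same function $\sum_i\pm z_i+\text{const}$. Every sign pattern occurs, and these patterns span $\mathbb R^N$. ∎

For a minimizing sequence, write

$$C_n=\mathbb E(\delta_{h_n}-d),\qquad G_n=\delta_{h_n}-d-C_n.$$

Lemma 1 gives $\|G_n\|^2=O(\varepsilon(h_n))$, so Lemma 4 applies once $C_n\to0$.

**Lemma 5.** *Each of the following conditions implies $C_n\to0$:*

- *(a) $D_n\log(2D_n)\,\varepsilon(h_n)\to0$;*
- *(b) $D_n\varepsilon(h_n)\to0$, and either $m$ is odd or $\alpha$ is an even integer;*
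- *(c) the $h_n$ are uniformly Lipschitz into $\ell_\alpha^{D_n}$.*

*Proof.* Consider the set $\{d\le\eta\}$, which has positive measure. There $G_n\ge-\eta-C_n$, so $\liminf C_n\ge0$. In case (c), $\delta_{h_n}=O(\eta)$ on this set, which also gives $\limsup C_n\le0$.

For (a) and (b), drop the index $n$. By Lemma 2 and polarization, the kernel

$$|s-t|^\alpha-(-1)^{m+1}\langle\Phi(s),\Phi(t)\rangle$$

vanishes on $\mathcal M_m\times\mathcal M_m$. Polynomial interpolation at $m+1$ nodes in each variable shows that its rank is at most $2m+2$. Define the positive semidefinite kernel $S_h(z,z')=\sum_k\langle\Phi(h_k(z)),\Phi(h_k(z'))\rangle$. Then

$$G=(-1)^{m+1}(S_h-S_{\mathrm{id}})+\text{a kernel of rank }O(D).$$

Fix $\eta>0$. The kernel $S_{\mathrm{id}}$ is the sum of a fixed finite-rank kernel and a positive semidefinite kernel of trace at most $\eta$. In case (b), $S_h$ either enters with a positive sign or has rank at most $D$.

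In case (a), continuity and homogeneity give $\theta>0$ such that $\|\Phi(s)-\Phi(t)\|^2\le\eta|s|^\alpha$ whenever $1\le t/s\le1+\theta$. Cover the range $(\eta/D)^{1/\alpha}\le|s|\le\Lambda$ by a geometric grid with ratio $1+\theta$. It has $O_\eta(\log2D)$ points. Projecting $\Phi$ onto the span of its values on the grid splits $S_h$ into a kernel of rank $O_\eta(D\log2D)$ and a positive semidefinite kernel of trace $O(\eta)$.

In both cases $G=F+G_+-G_-$, where $G_\pm$ are positive semidefinite, $\operatorname{tr}G_-=O(\eta)$ and $\operatorname{rank}(F)\|G\|^2\to0$. Let $P$ project onto the range of $F$. Since $G(z,z)=-C$,

$$-C=\operatorname{tr}(PGP)+\operatorname{tr}\big((I-P)G(I-P)\big)\ge-\sqrt{\operatorname{rank}F}\,\|G\|-O(\eta).$$

Let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 3, parts 1 and 2.** Lemmas 4 and 5 cover everything except part 1 for $1<\alpha<2$. In that range we first remove the rare large values of each unit, following the splitting method of Kadec & Pełczyński (1962).

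*Step 1: splitting.* Write $h=h_n$ and $s_k=(\mathbb E|h_k|^\alpha)^{1/\alpha}$, so that $\sum_ks_k^\alpha\le\Lambda^\alpha$. Discard units with $s_k=0$. Along a subsequence,

$$t_n(T)=\sum_k\mathbb E|h_k|^\alpha\mathbf 1[|h_k|>Ts_k]$$

converges to some $t(T)$ for every integer $T$. Choose $T_n\to\infty$ so slowly that $t_n(T_n)\to\inf_Tt(T)$. Put $v_k=h_k\mathbf 1[|h_k|>T_ns_k]$ and $y=h-v$. Then

$$\Pr(v_k\ne0)\le T_n^{-\alpha},\qquad\mathbb E|v_k|\le T_n^{1-\alpha}s_k.\tag{5}$$

Moreover, for every $\eta>0$ there is a $T$ with

$$\limsup_n\sum_k\mathbb E|y_k|^\alpha\mathbf 1[|y_k|>Ts_k]\le\eta.\tag{6}$$

*Step 2: $\delta_y\to d$.* Here $m=0$, so $\langle\Phi(s),\Phi(t)\rangle=|s|^\alpha+|t|^\alpha-|s-t|^\alpha$. On mean-zero functions define

$$X_h\varphi=\big(\mathbb E[\varphi\,\Phi(h_k)]\big)_k\in\mathcal H^D.$$

Then $\|X_h\varphi\|^2=-\delta_h[\varphi]$ and $\|X_h\|_{HS}^2\le2\,\mathbb E\|h\|_\alpha^\alpha$. With $\Sigma=X_{\mathrm{id}}^*X_{\mathrm{id}}$, we have $\|X_h^*X_h-\Sigma\|_{HS}\le\|G_n\|$. Also $X_h=X_y+X_v$, because $y_kv_k=0$.

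Fix $\eta$ and $T$ as in (6). Let $\Pi$ project onto finitely many leading eigenfunctions of $\Sigma$, leaving trace at most $\eta$. These eigenfunctions are bounded. Cauchy–Schwarz and (5) therefore give $\|X_v\Pi\|_{HS}\to0$.

Choose a finite set $E\subset\mathbb R$ such that every $\Phi(s)$ with $|s|\le T$ is within $\sqrt\eta$ of $\operatorname{span}\Phi(E)$. Let $Q$ project onto $\bigoplus_k\operatorname{span}\Phi(s_kE)$, which has dimension at most $|E|D$. Homogeneity and (6) give

$$\|(I-Q)X_y\|_{HS}^2=O(\eta)+o(1).$$

For fixed $t$ and $|s|\to\infty$, we have $\langle\Phi(s),\Phi(t)\rangle=O(|s|^{\alpha-1})=o(|s|^{\alpha/2})$. Since every nonzero $|v_k|$ exceeds $T_ns_k$, this gives $\|QX_v\|_{HS}\to0$.

Finally, $\|QX_h(I-\Pi)\|_{HS}^2$ is at most the sum of the largest $|E|D$ eigenvalues of $(I-\Pi)X_h^*X_h(I-\Pi)$. This sum is at most $\eta+\sqrt{|E|D}\,\|G_n\|=\eta+o(1)$.

These four estimates bound the four terms of

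$$X_y-X_h\Pi=(I-Q)X_y(I-\Pi)+QX_h(I-\Pi)-QX_v(I-\Pi)-X_v\Pi.$$

Its Hilbert–Schmidt norm is therefore $O(\sqrt\eta)+o(1)$. Since $\Pi X_h^*X_h\Pi\to\Pi\Sigma\Pi$ and $\eta$ is arbitrary, $X_y^*X_y\to\Sigma$ in trace norm.

The corresponding centered Gram kernels $S$ converge in $L^2$. Their diagonals converge in $L^1$, as one sees by taking traces against bounded multiplication operators. Since $\delta_y(z,z')=\tfrac12S(z,z)+\tfrac12S(z',z')-S(z,z')$, we obtain $\delta_y\to d$ in $L^1$.

*Step 3: the probe ignores $v$.* Apply Lemma 4 to $y$, obtaining $a$, $A$ and $w$. Put $r_k=(\mathbb E|y_k-a_k|^\alpha)^{1/\alpha}$, so that $\sum_kr_k^\alpha\to0$. Equivalence of norms on affine functions gives $|A_{ki}|=O(s_k+r_k)$. By (5) and Hölder's inequality,

$$\mathbb E|w\cdot v|=O\Big(T_n^{1-\alpha}\sum_k(s_k+r_k)^{\alpha-1}s_k\Big)\to0.$$

Since $w\cdot v$ is uniformly bounded, it tends to zero in $L^2$. Hence $\operatorname{Var}(w\cdot h-z_i)\to0$. ∎

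**Proof of Theorem 3, part 3.** The first claim was shown in the proof of Theorem 1.

For $\alpha=1$, give each factor $x=z_i\in[-L,L]$ its own block of $n=\lfloor D/N\rfloor$ units, with $D$ large. Put $r=\lfloor\frac13\log_2n\rfloor$. Draw uniformly random disjoint sets $I_1,\dots,I_r$ of units with $|I_j|=2^j$, and an independent sign $\sigma$ with mean $-x/L$. Define

$$Y_k=\frac xn+\frac{L\sigma}r\sum_{j=1}^r2^{-j}\mathbf 1[k\in I_j].$$

Then $\mathbb E[Y_k\mid z]=0$ and $\|Y\|_1\le2L$. For independent evaluations at $x$ and $x'$,

$$\big|\,\|Y-Y'\|_1-|x-x'|-2L\,\big|\le O(2^r/n)+\frac{2L}rX,\qquad X=\sum_{j,l}2^{-\max(j,l)}|I_j\cap I_l'|.$$

List the elements of each set in random order. A given entry of the first collection coincides with a given entry of the second with probability $1/n$. Two distinct such coincidences have joint probability at most $1/(n(n-1))$. Therefore

$$\mathbb EX^2\le\frac1n\sum_{j,l}2^{-|j-l|}+\frac1{n(n-1)}\Big(\sum_{j,l}2^{\min(j,l)}\Big)^2=O\big(r/n+n^{-4/3}\big).$$

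The mean-square error of each block is thus $O(1/(n\log n))$. Apply Lemma 3 with $W=\operatorname{span}\{\ell_i\}$, and then Lemma 1. ∎

### A.5 Proof of Theorem 4

Now put $d(z,z')=\|z-z'\|_\beta^\beta+\log p(z)+\log p(z')$. Then $p(\tilde z\mid z)\propto p(\tilde z)e^{-d(z,\tilde z)}$, so Lemma 1 applies. This kernel is a mixture, with $s_\theta\equiv-1$ if $\beta\le2$. Proposition 1 gives encoders with $R^2=0$ and $\varepsilon=O(1/D)$.

It remains to show that $\varepsilon$ is bounded away from zero on affine encoders. Suppose instead that $\varepsilon(a_n)\to0$, and put $q_n(x)=\|A_nx\|_\alpha^\alpha$. The KL identity in (1) and Pinsker's inequality imply

$$q_n(z-z')-q_n(z-z'')\to d(z,z')-d(z,z'')\quad\text{in probability}.\tag{7}$$

Each $q_n$ is the $\alpha$-th power of a seminorm on $\mathbb R^N$. Any such sequence that is bounded on the unit ball has a locally uniformly convergent subsequence.

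If the $q_n$ were unbounded on the unit ball, normalizing a subsequence would give a nonzero homogeneous limit $q$ with $q(z-z')=q(z-z'')$ for all triples. Taking $z''=z$ rules this out.

We may therefore assume $q_n\to q$. By continuity, the limit of (7) holds for all triples. Taking $z''=z$ gives

$$q(z-z')-\|z-z'\|_\beta^\beta=\log p(z')-\log p(z).$$

The left side is symmetric in $z,z'$ and the right side is antisymmetric, so both vanish. Thus $p$ is constant, and homogeneity forces $\beta=\alpha$. This contradicts the hypothesis. ∎
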